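\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\info}{\mathcal{I}}

\begin{document}

\title{Online marginal smoothing without forgetting in general state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online marginal smoothers keep their cost bounded by freezing old estimates, which requires the model to forget. We show that forgetting is not needed. Our algorithm, the adaptive-revision smoother, keeps every marginal smoothing distribution within total variation distance $\delta$ after every observation, for every model and every data record. Its expected amortised cost is $O(1+\iota/\delta^2)$ kernel operations per observation, where $\iota$ is the average information that later observations carry about a state. This order is optimal. It covers all finite-state models, and an analogue covers linear Gaussian models, whether ergodic or not. For expectations of bounded functions the dependence on $\iota$ is only polylogarithmic, and with no assumption on the model the cost is polylogarithmic in the horizon. We also prove cost bounds for a particle-based version with a finite number of particles.
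\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{arget} tracking, speech recognition, robot navigation and data assimilation all rest on \emph{state-space models} (SSMs), in which a Markov chain $\{X_t\}_{t\ge1}$ of hidden states is seen only through noisy observations $\{Y_t\}_{t\ge1}$ \cite{CMR}. A new observation carries information about all earlier states as well as the present one. This paper asks how much computation it takes to keep the estimates of all these states up to date.

For $s\le t$, let $\phi_{s|t}$ be the \emph{marginal smoothing distribution}, that is, the law of $X_s$ given $Y_{1:t}=(Y_1,\dots,Y_t)$, and let $\phi_t=\phi_{t|t}$ be the \emph{filter}. Write $\mu h$ for the integral of $h$ under $\mu$. Alenl\"ov and Olsson \cite{AO} posed the problem of following, for given functions $h_s$, the vector
\begin{equation}\label{eq:target}
(\phi_{1|t}h_1,\ \phi_{2|t}h_2,\ \dots,\ \phi_{t|t}h_t),\qquad t=1,2,\dots
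\end{equation}
Every entry moves at every step, so recomputation costs of order $t^2$ up to time $t$. They ask for an \emph{online} method, which reads the data once and whose cost per observation does not grow, so that total time and memory are linear in $t$. We treat this problem and also the harder one of following the distributions $(\phi_{1|t},\dots,\phi_{t|t})$ themselves.

\begin{remark}
Our costs per observation are amortised, meaning that we bound the total cost up to time $t$ divided by $t$. This cannot be avoided if the vector is to be accurate at all times. If the state is static and $Y_t$ reveals it, then all $t$ entries must change at once. Remark~\ref{rem:budget} describes what is possible under a hard budget per step.
\end{remark}

\subsection{Previous work}

The forward-backward and Kalman smoothers \cite{CMR} solve the problem for one fixed $t$. So does, approximately, the particle-based \emph{forward-filtering backward-smoothing} (FFBSm) algorithm \cite{DGMO}. The forward-only form of FFBSm \cite{DDS} and the \emph{particle-based, rapid incremental smoother} (PaRIS) \cite{OW,DC} follow one entry of \eqref{eq:target} online.

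To our knowledge, all methods that follow the whole vector with a proven bound on the cost freeze each entry after some lag. The lag is fixed in \cite{KS,OCDM}. It is chosen by a variance criterion in the \emph{adaptive-lag smoother} of \cite{AO}, which is the work closest to ours, and by an information criterion in \cite{ACL}. Freezing is justified only when later observations have stopped mattering, so the cost is tied to the time the model takes to forget. If the transition density varies by a factor of at most $\kappa$, the bound in \cite{AO} on the number of active estimators at tolerance $\varepsilon$ grows like $\kappa\log(1/\varepsilon)$, in the limit of infinitely many particles. The conclusion of \cite{AO} names as limitations this strong mixing assumption, the uncontrolled bias, the restriction to given functions and to dominated models, and the lack of finite-sample results.

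Two other lines of work supply ingredients that we use. First, a balanced tree of composed kernels gives any \emph{single} marginal in time $O(\log t)$ \cite{DGKP,SAIM}. The same composition underlies parallel smoothers \cite{SG}, and our indexing is that of Fenwick \cite{Fenwick}. Listing all marginals from such a tree still takes time of order $t$. Second, incremental methods in robotics \cite{iSAM2,Arablouei} and in belief propagation \cite{ND} stop propagating a correction once it is small. They are fast when corrections stay local, but we know of no cost bound for them without such a premise. Trees that locate the changed coordinates of a slowly moving vector also occur in interior point methods \cite{DLY}. Finally, it is well known that entropy bounds the variation of a martingale of probabilities; see, e.g., \cite{Neyman}.

\subsection{Our contribution}

We show that the cost of the problem is governed by the information
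\begin{equation}\label{eq:info}
\info_t=\sum_{s=1}^{t}I(X_s;Y_{s+1:t}\mid Y_{1:s}).
\end{equation}
The ratio $\info_t/t$ is at most $\log K$ in every model with $K$ states, and at most $\log\kappa$ in the setting of \cite{AO}. It is also bounded in many models that are not ergodic.

The reason is that $\phi_{s|t}$ is a martingale in $t$. It may move arbitrarily late, but it cannot often move far. We therefore never freeze an entry, and revise it whenever it has moved. The difficulty is to find the entries that have moved, and to certify all the others without looking at them, at constant cost. The \emph{adaptive-revision smoother} does this with a single parameter, the tolerance $\delta$. We prove the following.
\begin{itemize}
\item All stored marginals are within $\delta$ of the exact ones at all times, for every model and data record (Theorem~\ref{thm:accuracy}).
\item On every record, the cost is bounded in terms of the number of writes that even a clairvoyant method must make (Theorem~\ref{thm:pathwise}).
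\item The expected total cost is $O(t+\info_t/\delta^2)$, with an absolute constant (Theorem~\ref{thm:main}). No method improves on this order (Theorem~\ref{thm:lower}).
\item For the vector \eqref{eq:target} with bounded $h_s$, the expected cost per observation is $O(\delta^{-2}\log^4(2+\iota))$ if $\info_t\le\iota t$. For an arbitrary model it is $O(\delta^{-2}\log^4t)$ (Theorem~\ref{thm:function}).
\item Similar bounds hold with a finite number of particles (Theorem~\ref{thm:particle}).
\end{itemize}
These bounds count operations on kernels, as is natural for the ideal algorithm of \cite{AO}. We allow one further operation, the composition of two kernels. The basic algorithm can do without it at the price of a factor $\log^3t$. In the particle version the tolerance refers to the offline particle smoother, whose own Monte Carlo error is not our subject.

\subsection{Outline}

Section~\ref{sec:prel} fixes the setting and the measure of cost. Section~\ref{sec:ideal} describes the ideal algorithm and Section~\ref{sec:pf} its particle version. The results are stated in Section~\ref{sec:theory} and applied to examples in Section~\ref{sec:examples}. Section~\ref{sec:conc} concludes, and the proofs are in the Appendix.

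\section{Preliminaries}
\label{sec:prel}

Let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $\osc(h)=\sup h-\inf h$, so that $|\mu h-\nu h|\le\osc(h)\|\mu-\nu\|$. We write $H$, $\KL$ and $I$ for entropy, relative entropy and mutual information, with natural logarithms. Pinsker's inequality reads $2\|\mu-\nu\|^2\le\KL(\mu\,\|\,\nu)$. Throughout, $\delta\in(0,1]$, and $C$ is an absolute constant that may change from line to line.

An SSM on standard Borel spaces consists of a Markov chain $\{X_t\}$ with transition kernels $\Q_t$, and of observations that are independent given the chain, the law of $Y_t$ depending on $t$ and $X_t$ only. We assume neither homogeneity in time nor the existence of densities. The \emph{backward kernel} $\B_s(x,\cdot)$ is the conditional law of $X_s$ given $Y_{1:s}$ and $X_{s+1}=x$. Given these variables, $X_s$ is independent of the later observations. Hence, with $\B_{t,s}=\B_{t-1}\cdots\B_s$ and $\B_{s,s}$ the identity, we may take
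\begin{equation}\label{eq:backward}
\phi_{s|t}=\phi_t\B_{t,s},\qquad s\le t.
\end{equation}

Part of the theory uses only this structure. A \emph{backward system} is any sequence of probability measures $\phi_t$ and Markov kernels $\B_t$, with $\phi_{s|t}$ defined by \eqref{eq:backward}, together with pseudometrics $d_s$ such that
\begin{equation}\label{eq:nonexp}
d_s(\mu\B_s,\nu\B_s)\le d_{s+1}(\mu,\nu).
\end{equation}
Unless we say otherwise, $d_s$ is the total variation distance, for which \eqref{eq:nonexp} always holds.

At time $t$ the smoother receives $\phi_t$ and $\B_{t-1}$ from the filter. An \emph{operation} is the application of a kernel to a measure, the composition of two kernels, the evaluation of a distance, or the writing of an entry. We denote by $\cost_t$ the number of operations up to and including time $t$. With $K$ states, a composition takes $O(K^3)$ arithmetic steps and any other operation $O(K^2)$.

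\section{Online marginal smoothing}
\label{sec:ideal}

We keep a table $\mu_1,\dots,\mu_t$ of approximations to $\phi_{1|t},\dots,\phi_{t|t}$. The obvious way to update it is to run a backward pass and stop at the first entry that hardly changes. This leaves a small discrepancy wherever a pass has stopped, and nothing limits the number of discrepancies between an old entry and the present. We avoid this by connecting each entry to the present through a short path, along which the permitted discrepancies are summable.

\subsection{An ideal algorithm}

The \emph{level} $v(s)$ of an index $s\ge1$ is the largest $j$ such that $2^j$ divides $s$. At time $t$, the \emph{parent} of $s<t$ is
\begin{equation}\label{eq:parent}
p_t(s)=s+2^k,\quad k=\max\{i\le v(s):s+2^i\le t\}.
\end{equation}
This makes $\{1,\dots,t\}$ a tree with root $t$. At time $13$, for instance, the path from $1$ to the root is $1,2,4,8,12,13$. Call $s\le t$ \emph{exposed} at time $t$ if $s+2^{v(s)}>t$.

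\begin{lemma}\label{lem:tree}
Let $s<t$.
\begin{itemize}
\item[(i)] Every child of $b$ has the form $b-2^i$ with $0\le i\le v(b)$.
\item[(ii)] Either $p_t(s)=t$ or $p_t(s)=p_{t-1}(s)$.
\item[(iii)] If $s$ is not exposed, its parent has a higher level. If $s$ is exposed, its parent is exposed and has a lower level. Hence each level occurs at most twice on the path from $s$ to $t$.
\end{itemize}
\end{lemma}

An entry of level $j$ may differ from the value implied by its parent by at most
\begin{equation}\label{eq:tolerances}
\delta_j=\frac{\delta}{2(j+1)(j+2)}.
\end{equation}
Entries of high level are therefore revised more often, but they are exponentially rare. The procedure is given in Algorithm~\ref{alg:ars}. Up to time $t$ it makes at most $\sum_{b\le t}v(b)\le t$ compositions and stores at most $2t$ kernels.

\begin{algorithm}[htb]
\caption{Adaptive-revision smoother}
\label{alg:ars}
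\begin{algorithmic}[1]
\For{$t=1,2,3,\dots$}
  \State receive $\phi_t$ and, if $t>1$, $\B_{t,t-1}=\B_{t-1}$;
  \For{$i=0,\dots,v(t)-1$ such that $2^{i+1}<t$}
    \State store $\B_{t,t-2^{i+1}}\gets\B_{t,t-2^i}\,\B_{t-2^i,t-2^{i+1}}$;
  \EndFor
  \State write $\mu_t\gets\phi_t$ and call \Call{Push}{$t$};
\EndFor
\Procedure{Push}{$b$}
  \For{each child $c$ of $b$ at the current time}
    \State set $\nu\gets\mu_b\B_{b,c}$;
    \If{$d_c(\nu,\mu_c)>\delta_{v(c)}$}\label{line:test}
      \State write $\mu_c\gets\nu$ and call \Call{Push}{$c$};
    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

In the \emph{composition-free version}, for a horizon $t<2^L$, only the one-step kernels are stored. The call \textsc{Push}$(b)$ obtains all the measures $\mu_b\B_{b,c}$ from one backward pass of at most $2^{v(b)}$ steps, and \eqref{eq:tolerances} is replaced by $\delta_j=\delta/(2L)$ for $j<L$.

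\subsection{Example: linear Gaussian SSMs}
\label{ssec:gauss}

Let $X_{t+1}=A_tX_t+U_{t+1}$ in $\mathbb{R}^n$ and $Y_t=F_tX_t+V_t$, where the initial state and the centred noises are independent and Gaussian. Let $m_s$ and $\Sigma_s$ be the mean and covariance of $\phi_s$, and let $P_{s+1}$ be the covariance of $X_{s+1}$ given $Y_{1:s}$. We assume only that each $\Sigma_s$ is invertible. The mean of $\B_s(x,\cdot)$ is
\[
m_s+J_s(x-A_sm_s),\qquad J_s=\Sigma_sA_s^\top P_{s+1}^{-1}.
\]
To follow the smoothed means, use
\begin{equation}\label{eq:mahalanobis}
d_s(\mu,\nu)=\big|\Sigma_s^{-1/2}(\operatorname{mean}\mu-\operatorname{mean}\nu)\big|.
\end{equation}
We have $\Sigma_{s+1}\preceq P_{s+1}$, and $\Sigma_s-J_sP_{s+1}J_s^\top$ is the covariance of $\B_s(x,\cdot)$. Hence $J_s\Sigma_{s+1}J_s^\top\preceq\Sigma_s$, which gives \eqref{eq:nonexp}. The algorithm then handles only vectors and affine maps. A composition takes $O(n^3)$ arithmetic steps and any other operation $O(n^2)$. An error of at most $\delta$ in \eqref{eq:mahalanobis} means that the smoothed mean of every linear function of $X_s$ is correct to within $\delta$ filter standard deviations.

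\subsection{A function-specific version}
\label{ssec:function}

Suppose that only the vector \eqref{eq:target} is wanted, with $\osc(h_s)\le1$. Changes that the functions $h_s$ do not see can then be ignored. As in \cite{AO}, let $T_{s|c}=\B_{c,s}h_s$. Put $D_c=\{s:c-2^{v(c)}<s\le c\}$ and
\[
e_c(\mu,\nu)^2=\sum_{s\in D_c}(\mu T_{s|c}-\nu T_{s|c})^2=(\mu-\nu)^{\otimes2}\,\Gamma_c,
\]
where $\Gamma_c=\sum_{s\in D_c}T_{s|c}\otimes T_{s|c}$. This function of two states is computed once, at time $c$, from
\[
\Gamma_c=h_c\otimes h_c+\sum_{i<v(c)}\B_{c,c-2^i}^{\otimes2}\,\Gamma_{c-2^i}.
\]
We count each term here as a composition, and an evaluation of $e_c$ as a distance. This agrees with their arithmetic cost on a finite state space.

The \emph{function-specific version} with parameter $L\ge1$ changes the test on Line~\ref{line:test} for the children of level $v(c)<L$ only. Such a child is rewritten if it is exposed or if $e_c(\nu,\mu_c)>\delta/L$.

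\section{Particle-based online marginal smoothing}
\label{sec:pf}

For most models the filter and the backward kernels have to be approximated. In this section the model has a transition density $q(x,x')$ and a positive observation density $g(x,y)$.

\subsection{Particle filters}

The bootstrap filter with $N\ge2$ particles draws $\xi_1^1,\dots,\xi_1^N$ independently from the initial law. At time $t$ it forms the probability vector $\omega_t$ with $\omega_t^i\propto g(\xi_t^i,Y_t)$. It then draws $\xi_{t+1}^1,\dots,\xi_{t+1}^N$ independently from the density $\sum_\ell\omega_t^\ell q(\xi_t^\ell,\cdot)$.

Let $f_u$ be the conditional density of $Y_u$ given $Y_{1:u-1}$. The filter estimates it by $f_u^N=N^{-1}\sum_ig(\xi_u^i,\cdot)$. Put
\begin{equation}\label{eq:Lambda}
\Lambda_{s,t}=\sum_{u=s+1}^t\E\KL(f_u\,\|\,f_u^N),\qquad\Lambda_t=\Lambda_{0,t}.
\end{equation}
Thus $\Lambda_t$ is the expected amount by which the usual particle estimate of the log-likelihood falls short of the true value.

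\subsection{The particle-based adaptive-revision smoother}

The \emph{dense} backward matrix is
\[
\B_t^N(i,\ell)=\frac{\omega_t^\ell\,q(\xi_t^\ell,\xi_{t+1}^i)}{\sum_k\omega_t^k\,q(\xi_t^k,\xi_{t+1}^i)}.
\]
The \emph{sparse} one replaces each row by the empirical distribution of $\tilde N$ independent draws from it, as in the PaRIS \cite{OW}. With either choice, $(\omega_t,\B_t^N)$ is a backward system on $\{1,\dots,N\}$. We write $\phi^N_{s|t}=\omega_t\B^N_{t-1}\cdots\B^N_s$ and run Algorithm~\ref{alg:ars} on this system.

With dense matrices, $\phi^N_{s|t}$ is the vector of FFBSm weights. With sparse ones, $\sum_i\phi^N_{s|t}(i)h_s(\xi_s^i)$ is the estimator of \cite{AO} without its stopping rule. The output $\mu_s$ is a vector of weights for the particles $\xi_s^i$, so it serves for all test functions at once. A composition takes $O(N^3)$ arithmetic steps. In the composition-free version with sparse matrices, every operation takes $O(N\tilde N)$.

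\section{Theory}
\label{sec:theory}

\subsection{Accuracy of the estimator}

\begin{theorem}\label{thm:accuracy}
For every backward system, at the end of every step $t$ of Algorithm~\ref{alg:ars},
\[
\max_{s\le t}\,d_s(\mu_s,\phi_{s|t})\le\delta.
\]
The same holds for the composition-free version when $t<2^L$.
\end{theorem}

The statement is deterministic, so it remains true when the model is misspecified.

\subsection{Bound on the cost for a fixed data record}

Let $w_{s|t}(\eta)$ be the least number of intervals into which $\{s,\dots,t\}$ can be divided so that $d_s(\phi_{s|u},\phi_{s|u'})\le\eta$ whenever $u$ and $u'$ lie in the same interval. Put
\[
W_t(\eta)=\sum_{s=1}^tw_{s|t}(\eta).
\]
Any method that keeps its table within $\eta/2$ of the exact one writes at least $W_t(\eta)$ entries by time $t$. This is so even if it knows all the data in advance and computes for free.

\begin{theorem}\label{thm:pathwise}
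For every backward system and every $t$, Algorithm~\ref{alg:ars} satisfies
\[
\cost_t\le6\sum_{j\ge0}(j+1)\,2^{-j/2}\,W_t(\delta_j).
\]
\end{theorem}

The weights decay geometrically and the tolerances only polynomially. Suppose, for instance, that $W_t(\delta/k)\le Ak^rW_t(2\delta)$ for all $k\ge1$. Then $\cost_t$ exceeds the number of writes of the best $\delta$-accurate method by a factor that depends on $A$ and $r$ only. In particular, the algorithm profits from forgetting without being told about it. The following is the strong mixing condition of \cite{AO}, here imposed for all possible observations.

\begin{assumption}\label{ass:mix}
There are positive constants such that (i) $q_-\le q\le q_+$ and (ii) $g_-\le g\le g_+$. We put $\kappa=q_+/q_-$.
\end{assumption}

\begin{corollary}\label{cor:mix}
Under Assumption~\ref{ass:mix}(i), $\cost_t\le Ct\kappa\log(e/\delta)$ for every data record. This holds for the exact system and, for every $N$, for every realisation of the particle system with dense matrices.
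\end{corollary}

\subsection{Bound on the expected cost}

From now on the data are generated by the model. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Consider any SSM and any $t$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:ars} satisfies
\[
\E\,\cost_t\le C\,(t+\delta^{-2}\info_t).
\]
\item[(ii)] If $t<2^L$ and every term of \eqref{eq:info} is at most $\iota$, the composition-free version satisfies
\[
\E\,\cost_t\le CtL\,(1+L^2\delta^{-2}\iota).
\]
\item[(iii)] For the models of Section~\ref{ssec:gauss} and the distance \eqref{eq:mahalanobis}, Algorithm~\ref{alg:ars} satisfies $\E\,\cost_t\le Ctn\delta^{-2}$.
\end{itemize}
\end{theorem}

Thus all marginals of any model with $K$ states can be followed with $O(K^3+K^2\delta^{-2}\log K)$ arithmetic steps per observation. All smoothed means of a linear Gaussian model can be followed with $O(n^3\delta^{-2})$ steps per observation. For fixed $\delta$ this is the order of the Kalman filter itself, and neither stability nor detectability is required.

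\begin{remark}\label{rem:budget}
Suppose that at most $R$ operations are allowed per time step, the remaining ones being queued in order. A step that ends with a backlog has used its whole budget, so at most $\cost_t/R$ of the first $t$ steps do so. If $\info_t\le\iota t$, a hard budget of $C(1+\iota/\delta^2)/\alpha$ therefore keeps the whole table $\delta$-accurate at all but an expected fraction $\alpha$ of the steps.
\end{remark}

Some restriction on the model is needed if whole distributions are to be followed. If the state is a static infinite string of fair bits and $Y_t$ is its $t$th bit, then $W_t(\eta)=t(t+1)/2$ for $\eta<1/2$. For the vector \eqref{eq:target}, in contrast, no restriction is needed, up to logarithms.

\begin{theorem}\label{thm:function}
Consider any SSM and any functions with $\osc(h_s)\le1$. At the end of every step $t$, the function-specific version satisfies $\max_{s\le t}|\mu_sh_s-\phi_{s|t}h_s|\le2\delta$. Moreover,
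\[
\E\,\cost_t\le C\delta^{-2}\times
\begin{cases}
L^4t&\text{if }t<2^L,\\
L^4t+2^{-L/3}\info_t&\text{for all }t.
\end{cases}
\]
\end{theorem}

If $\info_t\le\iota t$ for all $t$, the choice $L=\lceil3\log_2(2+\iota)\rceil$ gives $O(\delta^{-2}\log^4(2+\iota))$ operations per observation, uniformly in time.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer and $\delta\le1/100$. There is a time-homogeneous SSM on finite spaces, with $\info_t\le tk\log2$ for all $t$, that has the following property. Take any method, possibly randomised and with access to future data, whose entry $\mu_{s|u}$ for $X_s$ at time $u$ satisfies
\[
\E\|\mu_{s|u}-\phi_{s|u}\|\le\delta\qquad\text{for all }s\le u.
\]
Then its expected number of writes up to any time $t\ge k\delta^{-2}$ is at least $2^{-18}k\delta^{-2}t$. For $k=1$ this remains true if the method only follows $\phi_{s|u}h$, with mean absolute error at most $\delta$, for a certain indicator function $h$.
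\end{theorem}

Hence, for $\iota\ge\log2$ and $\delta\le1/100$, the optimal cost per observation over all models with $\info_t\le\iota t$ is $\Theta(\iota/\delta^2)$. The factor $\delta^{-2}$ in Theorem~\ref{thm:function} is also optimal.

\subsection{Bounds for a finite number of particles}

Theorems~\ref{thm:accuracy} and~\ref{thm:pathwise} apply to the particle system as they stand. Theorem~\ref{thm:main} does not, because $\phi^N_{s|t}$ is not a martingale in $t$. It becomes one if each observation is drawn from $f_u^N$ in place of $f_u$, and \eqref{eq:Lambda} is the price of this change of measure.

\begin{theorem}\label{thm:particle}
Consider the particle system of Section~\ref{sec:pf}, with any $N\ge2$ and any $t$.
\begin{itemize}
\item[(i)] With dense or sparse matrices, and without any mixing assumption, Algorithm~\ref{alg:ars} satisfies
\[
\E\,\cost_t\le Ct\,\delta^{-2}(1+\Lambda_t)\log N.
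\]
For $t<2^L$, the composition-free version satisfies the same bound multiplied by $L^3$.
\item[(ii)] With dense matrices and under Assumption~\ref{ass:mix}, Algorithm~\ref{alg:ars} satisfies
\[
\E\,\cost_t\le Ct\Big(1+\frac{\log\kappa}{\delta^2}\Big)\Big(1+\frac{c_*\log(e/\delta)}{N}\Big),
\]
where $c_*$ depends on $\kappa$ and $g_+/g_-$ only.
\end{itemize}
\end{theorem}

Part (i) applies on any horizon over which the particle filter estimates the log-likelihood with bounded bias. On such a horizon, all PaRIS marginals can be followed with $O(N\tilde N\delta^{-2}\log N\log^3t)$ arithmetic steps per observation, in addition to the filter and the backward draws. Part (ii) is uniform in time, and its leading term involves $\log\kappa$ where the bound of \cite{AO} involves $\kappa$.

By Theorem~\ref{thm:accuracy}, every error bound for the offline smoother passes to the table. For example, under Assumption~\ref{ass:mix} and for a fixed record, the FFBSm estimate of $\phi_{s|t}h$ errs by more than $x\osc(h)$ with probability at most $c_1e^{-c_2Nx^2}$, where $c_1,c_2>0$ do not depend on $s$, $t$, $N$ or $x$ \cite[Thm.~11]{DGMO}. With dense matrices, the stored estimate errs by more than $(x+\delta)\osc(h)$ with at most this probability.

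\section{Examples}
\label{sec:examples}

\subsection{Models with bounded information}

Let $\lambda_s$ be any probability measure that is a function of $Y_{1:s}$. The data processing inequality and the variational bound on mutual information give
\begin{align*}
I(X_s;Y_{s+1:t}\mid Y_{1:s})&\le I(X_s;X_{s+1}\mid Y_{1:s})\\
&\le\E\KL(\Q_s(X_s,\cdot)\,\|\,\lambda_s).
\end{align*}
So it is enough to examine one step of the dynamics. If $\Q_s(x,\cdot)\le\kappa\lambda_s$ for all $x$, the bound is $\log\kappa$. This covers Assumption~\ref{ass:mix}(i), and all chains with $K$ states for $\kappa=K$. No lower bound on the transitions is involved.

Next, let $X_{s+1}=a_s(X_s)+\sigma U_{s+1}$ in $\mathbb{R}^n$, with standard Gaussian noise and arbitrary observations. Suppose that some function $\hat a_s$ of $Y_{1:s}$ satisfies $\E|a_s(X_s)-\hat a_s|^2\le nr$. Taking $\lambda_s$ Gaussian with mean $\hat a_s$ and covariance $\sigma^2+r$ times the identity gives
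\[
\info_t/t\le\tfrac n2\log(1+r/\sigma^2).
\]
This includes a random walk observed in additive noise of finite variance. For a stationary scalar autoregression with coefficient $\varphi$ the bound is $-\frac12\log(1-\varphi^2)$. In the stochastic volatility example of \cite{AO}, where $\varphi=0.98$, this is about $1.6$.

Finally, let $X_s=(\theta,Z_s)$ contain a static parameter, which is never forgotten. With $\Phi(t)=I(\theta;Y_{1:t})$, the $s$th term of \eqref{eq:info} equals
\[
\Phi(t)-\Phi(s)+I(Z_s;Y_{s+1:t}\mid\theta,Y_{1:s}).
\]
Suppose that the last term is bounded as above, and that $\Phi(t)=\frac k2\log t+O(1)$, as is typical of a regular $k$-dimensional parameter. Then $\info_t/t$ is bounded, because $\sum_{s\le t}\log(t/s)\le t$.

\subsection{Comparison with adaptive-lag smoothing}

Let $X_t\in\{-1,1\}$ be the stationary chain that changes sign with probability $\beta$ at each step. Let $Y_t=X_t$ with probability $\beta$, and let $Y_t$ be erased otherwise. Take $h_s(x)=x$. The ideal algorithm of \cite{AO} updates entry $s$ at each time $u$ until the variance of $T_{s|u}$ under $\phi_u$ falls below $\varepsilon$.

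Put $m=\lfloor1/(4\beta)\rfloor$ and $\gamma=1-2\beta$, and let $t\ge2m$. With probability at least $1/2$, the last $2m$ observations are all erased. On this event, for $t-m<s\le u\le t$, the variance in question is at least
\[
\operatorname{Cov}(X_s,X_u\mid Y_{1:u})^2\ge\gamma^{2m}(1-\gamma^{2m})^2.
\]
As $\beta\to0$, the right-hand side tends to $e^{-1}(1-e^{-1})^2>0.14$. For $\varepsilon\le0.1$ and small $\beta$, the expected number of active estimators is therefore at least $m/2$, which is about $1/(8\beta)$, at every time $t\ge2m$. The cost of the adaptive-lag smoother is thus unbounded over two-state models. That of Algorithm~\ref{alg:ars} is at most $C\delta^{-2}$ per observation for every $\beta$.

\section{Conclusion}
\label{sec:conc}

Online marginal smoothing does not require the model to forget. All marginals can be kept accurate at all times, at an amortised cost that depends only on the tolerance and on the information that the future carries about a state. The order of this cost is optimal.

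Several limitations remain. The bounds on the expected cost assume a well-specified model, although Theorems~\ref{thm:accuracy} and~\ref{thm:pathwise} do not. The algorithm retains the past backward kernels, which a freezing method may discard. Our constants are large and we report no experiments, so for rapidly mixing models the adaptive-lag smoother may well be faster in practice. We do not claim that the particle filter itself is stable without forgetting. Finally, we do not know whether the logarithmic factors in Theorems~\ref{thm:main}(ii) and~\ref{thm:function} are necessary.

\appendix[Proofs of theorems]

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $p=s+2^k$ be as in \eqref{eq:parent}. Since $2^k$ divides $s$, it divides $p$, which gives (i). If $p\le t-1$, then $k$ is also maximal at time $t-1$, which gives (ii).

If $s$ is not exposed, then $k=v(s)$, so $2^{k+1}$ divides $p$. If $s$ is exposed, then $k<v(s)$, so $v(p)=k$. The maximality of $k$ then gives $p+2^k>t$, so $p$ is exposed. Along a path to the root, the levels therefore increase strictly up to the first exposed index and decrease strictly after it.
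\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
During step $t$ each index is written at most once, and an index $s<t$ is written only after its parent. Since $\mu_t=\phi_t$, induction down the tree shows that
\begin{equation}\label{eq:fresh}
\text{a write of $s$ at time $t$ sets }\mu_s=\phi_{s|t}.
\end{equation}
We claim that at the end of step $t$, for all $s<t$ and $p=p_t(s)$,
\begin{equation}\label{eq:invariant}
d_s(\mu_p\B_{p,s},\mu_s)\le\delta_{v(s)}.
\end{equation}
If $p$ was written in step $t$, this was enforced by \textsc{Push}$(p)$. Otherwise $p\ne t$, so $p=p_{t-1}(s)$ by Lemma~\ref{lem:tree}(ii). Neither $\mu_p$ nor $\mu_s$ has then changed, and the claim follows by induction on $t$.

By \eqref{eq:nonexp} and \eqref{eq:invariant},
\[
d_s(\mu_s,\phi_{s|t})\le\delta_{v(s)}+d_p(\mu_p,\phi_{p|t}).
\]
Iterate this up to the root, where the error is zero. By Lemma~\ref{lem:tree}(iii), the total is at most $2\sum_j\delta_j$. This equals $\delta$ in both versions of the algorithm.
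\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}]
Let $n_b\ge1$ be the number of writes of $b$ up to time $t$. By Lemma~\ref{lem:tree}(i), each of them causes at most $v(b)+1$ applications and as many distance evaluations. The first is also preceded by at most $v(b)$ compositions. Hence
\begin{equation}\label{eq:count}
\cost_t\le3\sum_{b\le t}(v(b)+1)\,n_b.
\end{equation}
Fix a level $j$, and let an index $b$ of this level be written at times $b=u_1<\dots<u_{n_b}$. By \eqref{eq:fresh} and the test,
\begin{equation}\label{eq:moves}
d_b(\phi_{b|u_i},\phi_{b|u_{i+1}})>\delta_j,\qquad1\le i<n_b.
\end{equation}
In any partition admissible for $w_{b|t}(\delta_j)$, the times $u_i$ thus lie in distinct intervals, so
\begin{equation}\label{eq:own}
n_b\le w_{b|t}(\delta_j).
\end{equation}

We now spread these writes over the indices that follow $b$. Let $m=\lceil2^{j/2}\rceil$, and suppose that $n_b\ge m$. For $b\le s<b+m$ we have $s\le u_m\le t$. By \eqref{eq:nonexp}, inequality \eqref{eq:moves} then also holds with $s$ in place of $b$ for all $i\ge m$. Hence $w_{s|t}(\delta_j)\ge n_b-m+1$. Averaging over $s$ gives
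\[
n_b\le m-1+\frac1m\sum_{s=b}^{(b+m-1)\wedge t}w_{s|t}(\delta_j),
\]
which is trivially true for $n_b<m$ as well.

There are at most $t2^{-j}$ indices of level $j$. They are $2^{j+1}\ge m$ apart, so their ranges of summation are disjoint. Since $m-1\le2^{j/2}\le m$ and $W_t(\delta_j)\ge t$,
\begin{equation}\label{eq:level}
\sum_{b\le t:\,v(b)=j}n_b\le2\cdot2^{-j/2}\,W_t(\delta_j).
\end{equation}
Insert this into \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The kernel $\B_s(x',\mathrm{d}x)$ is proportional to $q(x,x')\phi_s(\mathrm{d}x)$. Hence
\begin{equation}\label{eq:sandwich}
\kappa^{-1}\phi_s\le\B_s(x',\cdot)\le\kappa\,\phi_s.
\end{equation}
The same holds for the rows of the dense matrix, with $\omega_s$ in place of $\phi_s$. By the lower bound, each kernel contracts total variation distances by the factor $1-1/\kappa$. For $\eta\le1$ put
\[
\Delta(\eta)=\lceil\kappa\log(1/\eta)\rceil\le\kappa\log(e/\eta).
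\]
Any two of the measures $\phi_{s|u}$ with $u\ge s+\Delta(\eta)$ are then within $\eta$ of each other. Thus $w_{s|t}(\eta)\le\Delta(\eta)+1$. Now apply Theorem~\ref{thm:pathwise} and the bound $\log(e/\delta_j)\le C(j+1)\log(e/\delta)$.
\end{proof}

The remaining proofs need some notation. Fix $s\le t$ and $\eta>0$. Let $\tau_0=s$, and let $\tau_{k+1}$ be the first $u\in(\tau_k,t]$ with $d_s(\phi_{s|u},\phi_{s|\tau_k})>\eta/2$, or $\infty$ if there is none. Let $M$ be the largest $k$ with $\tau_k\le t$, and put $\sigma_k=\tau_k\wedge t$. The $\sigma_k$ are stopping times, and they equal $t$ for $k\ge t-s$. Cutting $\{s,\dots,t\}$ at the times $\tau_k$ gives an admissible partition, so
\begin{equation}\label{eq:greedy}
w_{s|t}(\eta)\le1+M.
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}\label{eq:squares}
(M-k)^+\le\frac4{\eta^2}\sum_{i\ge k}d_s(\phi_{s|\sigma_{i+1}},\phi_{s|\sigma_i})^2.
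\end{equation}
The next lemma is the standard entropy bound, in the form that we need.

\begin{lemma}\label{lem:entropy}
Let $(\pi_u)_{s\le u\le t}$ be a martingale of probability vectors on a finite set, with respect to a filtration $(\G_u)$. Let $s\le\sigma_0\le\sigma_1\le\dots$ be stopping times that equal $t$ from some fixed index on. Then
\begin{multline*}
2\,\E\Big[\sum_{i\ge k}\|\pi_{\sigma_{i+1}}-\pi_{\sigma_i}\|^2\,\Big|\,\G_{\sigma_k}\Big]\\
\le H(\pi_{\sigma_k})-\E[H(\pi_t)\mid\G_{\sigma_k}].
\end{multline*}
The right-hand side is at most $\E[\KL(\pi_t\,\|\,\rho)\mid\G_{\sigma_k}]$ for every positive $\G_s$-measurable probability vector $\rho$.
\end{lemma}

\begin{proof}
Write $\KL(\pi'\|\pi)=-H(\pi')-\sum_x\pi'(x)\log\pi(x)$. By optional sampling, $\pi_{\sigma_{i+1}}$ has conditional mean $\pi_{\sigma_i}$ given $\G_{\sigma_i}$. In particular, it vanishes wherever $\pi_{\sigma_i}$ does. Hence
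\begin{multline*}
\E[\KL(\pi_{\sigma_{i+1}}\|\,\pi_{\sigma_i})\mid\G_{\sigma_i}]\\
=H(\pi_{\sigma_i})-\E[H(\pi_{\sigma_{i+1}})\mid\G_{\sigma_i}].
\end{multline*}
Apply Pinsker's inequality, condition on $\G_{\sigma_k}$ and sum over $i\ge k$. The same computation shows that $\E[\KL(\pi_t\|\rho)\mid\G_{\sigma_k}]$ exceeds the right-hand side by $\KL(\pi_{\sigma_k}\|\rho)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take a refining sequence of finite partitions that generates the $\sigma$-field of the state space. For one of these partitions, let $\pi_u$ be the vector of $\phi_{s|u}$-probabilities of its cells, and let $[X_s]$ be the cell containing $X_s$. Then $\pi_u$ is a martingale for the filtration of the observations, and
\begin{align*}
\E H(\pi_s)-\E H(\pi_t)&=I([X_s];Y_{s+1:t}\mid Y_{1:s})\\
&\le I(X_s;Y_{s+1:t}\mid Y_{1:s}).
\end{align*}
As the partition is refined, $\|\pi_u-\pi_{u'}\|$ increases to $\|\phi_{s|u}-\phi_{s|u'}\|$. Lemma~\ref{lem:entropy} with $k=0$, monotone convergence, \eqref{eq:greedy} and \eqref{eq:squares} give
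\begin{equation}\label{eq:wbound}
\E\,w_{s|t}(\eta)\le1+2\eta^{-2}I(X_s;Y_{s+1:t}\mid Y_{1:s}).
\end{equation}
Hence $\E\,W_t(\eta)\le t+2\eta^{-2}\info_t$. The claim follows from Theorem~\ref{thm:pathwise}, since $\sum_j(j+1)^3(j+2)^22^{-j/2}$ is finite.

(ii) A write of $b$ now accounts for at most $3\cdot2^{v(b)}$ operations. Inequality \eqref{eq:own} still holds, and there are $L$ levels, level $j$ having at most $t2^{-j}$ indices. Therefore
\begin{equation}\label{eq:free}
\E\,\cost_t\le3tL\max_{b\le t}\E\,w_{b|t}\big(\delta/(2L)\big).
\end{equation}
Now use \eqref{eq:wbound}.

(iii) The vectors $\Sigma_s^{-1/2}(\E[X_s\mid Y_{1:u}]-m_s)$, $u\ge s$, form a martingale that starts at zero. Its mean square is at most $\E|\Sigma_s^{-1/2}(X_s-m_s)|^2=n$. Its increments between the times $\sigma_i$ are orthogonal, so \eqref{eq:squares} gives $\E M\le4n/\eta^2$. Conclude as in (i).
\end{proof}

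\begin{proof}[Proof of Theorem~\ref{thm:function}]
Property \eqref{eq:fresh} is unchanged. For $c<t$ write $\nu_c=\mu_p\B_{p,c}$, where $p=p_t(c)$. The induction behind \eqref{eq:invariant} shows that $\|\nu_c-\mu_c\|\le\delta_{v(c)}$ if $v(c)\ge L$, and that $e_c(\nu_c,\mu_c)\le\delta/L$ if $v(c)<L$. Since $\nu_cT_{s|c}=\mu_pT_{s|p}$, we have the telescoping sum
\[
\mu_sh_s-\phi_{s|t}h_s=\sum_c(\mu_c-\nu_c)T_{s|c}
\]
over the indices $c<t$ on the path from $s$ to $t$. Its terms are of three kinds.
\begin{itemize}
\item If $v(c)\ge L$, the term is at most $\delta_{v(c)}$ in absolute value, because $\osc(T_{s|c})\le1$. These terms contribute at most $\delta$ in all.
\item If $v(c)<L$ and $c$ is exposed, then all later indices on the path are exposed and have lower levels. All of them, and $c$, are written in step $t$, so the term is zero.
\item If $v(c)<L$ and $c$ is not exposed, then no earlier index on the path is exposed. The set $D_b$ of an unexposed index $b$ is contained in that of its parent, so $s\in D_c$. The term is therefore at most $\delta/L$ in absolute value. There are at most $L$ such terms.
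\end{itemize}
This proves the error bound.

For the cost, \eqref{eq:count} holds with a larger absolute constant. Consider first the levels $j<L$. At any time at most one index of each level is exposed. There are thus at most $Lt$ writes of exposed indices, and these include all first writes. Any other write of $c$, made at time $u'$ after a previous write at time $u$, satisfies
\[
\sum_{s\in D_c}(\phi_{s|u'}h_s-\phi_{s|u}h_s)^2>(\delta/L)^2.
\]
The write times are stopping times, and $\phi_{s|u}h_s$ is a martingale in $u$ with values in an interval of length one. Its squared increments between write times therefore have expected sum at most $1/4$. Hence $c$ has at most $2^{v(c)}L^2/(4\delta^2)$ such writes in expectation, and a whole level at most $tL^2/(4\delta^2)$. There are $L$ levels and each write costs at most $CL$, so the levels below $L$ contribute at most $CL^4t/\delta^2$.

If $t<2^L$ there are no other levels. In general, \eqref{eq:moves} and hence \eqref{eq:level} hold for $j\ge L$. By \eqref{eq:wbound}, these levels contribute at most
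\[
C\sum_{j\ge L}(j+1)2^{-j/2}\Big(t+\frac{2\info_t}{\delta_j^2}\Big)\le C2^{-L/3}\Big(t+\frac{\info_t}{\delta^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $a=32\delta$ and $r=\lfloor1/(8a^2)\rfloor$. Since $8a^2\le1$, we have $r\ge1/(16a^2)=2^{-14}\delta^{-2}$. Divide time into epochs of length $2kr$. The state consists of the position within the epoch, which is deterministic, and of a vector $\theta\in\{-1,1\}^k$, which is drawn uniformly and afresh at the start of each epoch. Thus $\info_t\le tk\log2$.

In the first half of an epoch the observations are fair signs, independent of everything else. In the second half the coordinates of $\theta$ are observed in turn, $r$ times each. Each such observation equals the coordinate with probability $(1+a)/2$ and has the opposite sign otherwise.

The coordinates remain independent under the posterior. If the observed one has posterior mean $m$, the outcome $y\in\{-1,1\}$ has probability $(1+amy)/2$ and changes $m$ by
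\[
m'-m=\frac{ay(1-m^2)}{1+amy}.
\]
This martingale increment has conditional variance $a^2(1-m^2)^2/(1-a^2m^2)\le a^2$. Hence $\E m^2\le ra^2\le1/8$, and $|m|\le1/2$ with probability at least $1/2$. In that case $|m'-m|\ge a/2$.

Let $s$ lie in the first half of an epoch and $u$ in its second half. With probability at least $1/2$,
\[
\|\phi_{s|u}-\phi_{s|u-1}\|=|m'-m|/2\ge a/4.
\]
If this happens and entry $s$ is not written at time $u$, its errors at times $u-1$ and $u$ add up to at least $a/4$. By Markov's inequality, this has probability at most $8\delta/a=1/4$. So entry $s$ is written at time $u$ with probability at least $1/4$.

Each complete epoch therefore contains at least $(kr)^2/4$ writes in expectation. For $t\ge k\delta^{-2}\ge2kr$ there are at least $t/(4kr)$ complete epochs. The total is at least $tkr/16\ge2^{-18}k\delta^{-2}t$. For $k=1$, let $h$ be the indicator of $\{\theta=1\}$. Then $|\phi_{s|u}h-\phi_{s|u-1}h|=|m'-m|/2$, and the same argument applies.
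\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particle}]
Here $w_{s|t}$, $\sigma_k$ and $M$ refer to the particle system. Fix $s\le t$ and put $\pi_u=\phi^N_{s|u}$. Let $\G_u$ be generated by $Y_{1:u}$, the particles up to time $u$ and the matrices $\B^N_1,\dots,\B^N_{u-1}$. Under the true law $\Pb$, step $u$ consists of drawing the particles $\xi_u$ and the matrix $\B^N_{u-1}$, and then drawing $Y_u$ from $f_u$.

Let $\tilde\Pb$ be the law on $\G_t$ obtained by drawing $Y_u$ from $f_u^N$ instead, for $s<u\le t$, with all other conditional laws unchanged. By the chain rule, $\KL(\Pb\,\|\,\tilde\Pb)=\Lambda_{s,t}$. For $s<u\le t$,
\[
\tilde\E[\omega_u^i\mid\G_{u-1},\xi_u,\B^N_{u-1}]=\int\frac{g(\xi_u^i,y)}{Nf_u^N(y)}f_u^N(y)\,\mathrm{d}y=\frac1N.
\]
The denominator in the dense matrix is the conditional density of the new particle, and the sparse matrix has the dense one as its conditional mean. In both cases, therefore,
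\[
\tilde\E[\B^N_{u-1}(i,\ell)\mid\G_{u-1}]=\int\omega^\ell_{u-1}q(\xi^\ell_{u-1},x)\,\mathrm{d}x=\omega^\ell_{u-1}.
\]
These two identities give $\tilde\E[\omega_u\B^N_{u-1}\mid\G_{u-1}]=\omega_{u-1}$. Hence $(\pi_u)$ is a martingale under $\tilde\Pb$.

Suppose that $\KL(\pi_t\,\|\,\rho)\le H_0$ always holds, for a constant $H_0$ and some positive $\G_s$-measurable $\rho$. By \eqref{eq:squares} and Lemma~\ref{lem:entropy},
\[
\tilde\E[(M-k)^+\mid\G_{\sigma_k}]\le2H_0/\eta^2\qquad\text{for all }k.
\]
Let $m=1+\lfloor2e^2H_0/\eta^2\rfloor$. The event $\{M\ge k\}$ belongs to $\G_{\sigma_k}$, so Markov's inequality gives
\[
\tilde\Pb(M\ge k+m)\le e^{-2}\,\tilde\Pb(M\ge k).
\]
Hence $\tilde\Pb(M\ge km)\le e^{-2k}$, and $\tilde\E e^{M/m}\le\sum_{k\ge0}e^{k+1}e^{-2k}\le e^2$. The variational inequality $\E Z\le\KL(\Pb\|\tilde\Pb)+\log\tilde\E e^Z$, applied to $Z=M/m$, and \eqref{eq:greedy} now yield
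\begin{equation}\label{eq:wparticle}
\E\,w_{s|t}(\eta)\le1+(1+15H_0\eta^{-2})(2+\Lambda_{s,t}).
\end{equation}

(i) Take $\rho$ uniform and $H_0=\log N$, and note that $\Lambda_{s,t}\le\Lambda_t$. Insert \eqref{eq:wparticle} into Theorem~\ref{thm:pathwise} and into \eqref{eq:free}.

(ii) By the upper bound in \eqref{eq:sandwich}, $\pi_u\le\kappa\omega_s$ for all $u$. We may thus take $\rho=\omega_s$ and $H_0=\log\kappa$. Put $t'=(s+\Delta(\eta))\wedge t$. The proof of Corollary~\ref{cor:mix} shows that $w_{s|t}(\eta)\le w_{s|t'}(\eta)+1$, so it suffices to apply \eqref{eq:wparticle} at time $t'$.

To bound $\Lambda_{s,t'}$ we use the time-uniform $L^2$ estimate for the bootstrap filter \cite[Thm.~7.4.4]{DM}. Under Assumption~\ref{ass:mix} there is a constant $c_0$, depending on $\kappa$ and $g_+/g_-$ only, such that for every fixed record, every $u$ and every bounded $h$, the mean square error of $N^{-1}\sum_ih(\xi_u^i)$ as an estimate of $\E[h(X_u)\mid Y_{1:u-1}]$ is at most $c_0\sup|h|^2/N$. Apply this with $h=g(\cdot,y)$. The reference measure of the observations has mass at most $1/g_-$, and relative entropy is bounded by the $\chi^2$ divergence. Hence
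\[
\E\KL(f_u\|f_u^N)\le\E\int\frac{(f_u-f_u^N)^2}{f_u^N}\,\mathrm{d}y\le\frac{c_0\,g_+^2}{g_-^2\,N}.
\]
Thus $\Lambda_{s,t'}\le c_*\log(e/\eta)/N$ with $c_*=c_0\kappa g_+^2/g_-^2$, and
\[
\E\,w_{s|t}(\eta)\le2+\Big(1+\frac{15\log\kappa}{\eta^2}\Big)\Big(2+\frac{c_*\log(e/\eta)}N\Big).
\]
Take $\eta=\delta_j$ and apply Theorem~\ref{thm:pathwise}. The factors that depend on $j$ grow polynomially and are absorbed by the weights $2^{-j/2}$.
\end{proof}

\end{document}
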